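# Sparse Weights Take the Conjugate Kernel and Neural Tangent Kernel to the Clustering Limit for Diagonal Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a covariance difference can be and still give the conjugate kernel (CK) or neural tangent kernel (NTK) an informative isolated eigenvalue. The data are $n\asymp p$ points from two balanced centered Gaussian classes with covariances $(I\pm\Delta)/p$, where $\Delta$ is traceless. The analysis of Li, Han and Yang (2025) separates such classes when $\|\Delta\|_F^2$ is of order $p$. We assume that $\|\Delta\|$ is polynomially small, take an even first activation, and let the first-layer weight law vary with $p$ under moment conditions. For nondegenerate activations and any fixed depth, we find the exact transition, outlier position and eigenvector alignment at the top of the spectrum of both expected kernels, with their diagonals removed. These depend on the weights only through their kurtosis. For diagonal $\Delta$, sparse ternary weights lower the threshold to the constant $\|\Delta\|_F^2=2\sqrt{p/n}$, and one hidden layer of nearly linear width attains it. We prove that below this constant no estimator correlates with the labels uniformly over diagonal $\Delta$.

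## 1. Introduction

Much of the behavior of a wide neural network is described by two matrices. The CK is the Gram matrix of its hidden features, and the NTK (Jacot et al., 2018) governs its early training. Their leading eigenvectors show which features of the data a random network exposes, and their isolated eigenvalues have been studied in several models (Benigni & Péché, 2022; Cranston et al., 2026).

Li et al. (2025) considered Gaussian classes that differ only in covariance. Using the spectral equivalents of Gu et al. (2024), they located the isolated eigenvalues of the expected kernels and identified the eigenspaces that carry class information. For covariances $I\pm\Delta$ of equal trace, the classes enter their outlier equation through $\|\Delta\|_F^2/p$, so their results need $\|\Delta\|_F^2$ of order $p$. Kammoun & Couillet (2023) reached order $\sqrt p$ with the kernel $(x_i^\top x_j)^2$, which behaves like a spiked Wigner matrix. This is the smallest separation we know of for which the spectrum of such a kernel has been shown to reveal the classes.

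The weight law has been studied separately. Ali et al. (2022) and Gu et al. (2024) proposed sparse ternary weights as a cheaper way to reproduce the kernel of a dense network. For quadratic activations, Louart et al. (2018) computed the dependence of the expected CK on the third and fourth weight moments, and observed that it can decide whether a classification task is solved. In these analyses the weight law does not vary with $p$.

In this paper we let the kurtosis grow with $p$, and find that sparsity can do much more than reproduce a dense network. With an even first activation, the bulk of the kernel shrinks to a point. After magnification it is a Wigner matrix plus a Wishart matrix of squared coordinates, whose weight is proportional to the variance of a squared network weight. Under the assumptions of Section 2, we compute the phase transition of this sum for the CK and NTK at every layer. For diagonal $\Delta$, the critical value of $\|\Delta\|_F^2$ falls from $p\sqrt{2/n}$ for Gaussian weights to $2\sqrt{p/n}$ once the kurtosis is much larger than $\sqrt p$. We then show that no method improves on the latter value.

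That value is also the threshold of principal component analysis on the squared coordinates, the preprocessing suggested by the Fisher score principle of Lesieur et al. (2015). Our point is that an untrained sparse network attains it. The lower bound adapts the second moment method of Banks et al. (2018).

**Notations**: $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. Eigenvalues are listed in decreasing order. The matrix $M^\circ$ is $M$ with its diagonal set to zero, $\circ$ between matrices is the Hadamard product, and $\mathbf 1$ is the all-ones vector. Throughout, $\xi\sim\mathcal N(0,1)$, and random limits hold in probability. We write $a\lesssim a'$ if $a=O(a')$. We write $a\prec a'$ if $\mathbb P(|a|>p^\delta a')\to0$ for every $\delta>0$, and $a\ll a'$ if $a\prec p^{-\delta}a'$ for some $\delta>0$.

## 2. Preliminaries

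Let $y\in\{\pm1\}^n$ be the labels and $\hat y=y/\sqrt n$. The columns of $X\in\mathbb R^{p\times n}$ are
$$x_i=p^{-1/2}C_{y_i}^{1/2}z_i,\qquad C_\pm=I\pm\Delta,$$
with independent $z_i\sim\mathcal N(0,I_p)$. Write $\Delta=\Delta_d+\Delta_o$ for the diagonal and off-diagonal parts.

Let $w\in\mathbb R^p$ be a row of the first weight matrix $W_1$. The first-layer kernels are expectations over the actual law of $w$:
$$K_{\mathrm{CK},1}=\mathbb E_w\,\sigma_1(X^\top w)\sigma_1(X^\top w)^\top,\qquad K_{\mathrm{NTK},1}=K_{\mathrm{CK},1}+X^\top X\circ\mathbb E_w\,\sigma_1'(X^\top w)\sigma_1'(X^\top w)^\top.$$
Later layers follow the usual infinite-width recursion
$$[K_{\mathrm{CK},\ell}]_{ij}=\mathbb E\,\sigma_\ell(g_i)\sigma_\ell(g_j),\qquad [K_{\mathrm{NTK},\ell}]_{ij}=[K_{\mathrm{CK},\ell}]_{ij}+[K_{\mathrm{NTK},\ell-1}]_{ij}\,\mathbb E\,\sigma_\ell'(g_i)\sigma_\ell'(g_j),\tag{1}$$
where $g\sim\mathcal N(0,K_{\mathrm{CK},\ell-1})$. The depth and a number $\varepsilon\in(0,1/4)$ are fixed.

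**Assumption 2.1.** We have $n/p\to c\in(0,\infty)$, $\sum_iy_i=0$, $\operatorname{tr}\Delta=0$ and $\|\Delta\|\le p^{-\varepsilon}$.

**Assumption 2.2.** The entries of $W_1$ are i.i.d., independent of $X$, with mean zero and variance one. Their law may depend on $p$. It satisfies $q:=\operatorname{Var}(w_1^2)\ge\varepsilon$ and $\mathbb Ew_1^{2k}\le C_kp^{(1-\varepsilon)(k-1)}$ for every integer $k\ge1$.

Gaussian weights qualify, with $q=2$. So do *$s$-sparse ternary weights* for $p^\varepsilon\le s\le p/2$. These equal $\pm\sqrt{p/s}$ with probability $s/(2p)$ each and vanish otherwise, so that $q=p/s-1$.

**Assumption 2.3.** Each $\sigma_\ell$ is locally absolutely continuous with a polynomially bounded derivative. With $\tau_0=1$ and $\tau_\ell^2=\mathbb E\sigma_\ell^2(\tau_{\ell-1}\xi)$, we have $\mathbb E\sigma_\ell(\tau_{\ell-1}\xi)=0$. The function $\sigma_1$ is even, and
$$b:=\mathbb E(\xi^2-1)\sigma_1(\xi)\ne0,\qquad a_\ell:=\mathbb E\sigma_\ell'(\tau_{\ell-1}\xi)\neq0\quad(\ell\ge2).$$

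An example is $\sigma_1(t)=|t|-\sqrt{2/\pi}$ followed by centered ReLU layers.

To treat both kernels at once, let $(K,\iota,\gamma)$ be either
$$\big(K_{\mathrm{CK},\ell},\ 0,\ \tfrac14b^2a_2^2\cdots a_\ell^2\big)\quad\text{or}\quad\big(K_{\mathrm{NTK},\ell},\ \tfrac1\ell,\ \tfrac\ell4b^2a_2^2\cdots a_\ell^2\big).$$
Put $q_d=q+4\iota$, $q_o=2+4\iota$, $\kappa=q/p$ and $\eta=\kappa+p^{-1/2}$. The number $\eta\ll1$ is the scale of the bulk. Define
$$\alpha_n=\frac{2q_d}{p\eta},\qquad v_n=\frac{2nq_o^2}{p^2\eta^2},\qquad \zeta_{d,n}=\frac{nq_d\|\Delta_d\|_F^2}{p^2\eta},\qquad \zeta_{o,n}=\frac{nq_o\|\Delta_o\|_F^2}{p^2\eta}.$$

**Assumption 2.4.** These four sequences have finite limits $\alpha,v,\zeta_d,\zeta_o$.

This places the signal at the critical scale. The sequences $\alpha_n,v_n$ are always bounded, and $\alpha+v>0$. We study
$$A=\frac{K^\circ}{\gamma\eta}+\frac{3\alpha}2I,$$
which has the same eigenvectors as $K^\circ$.

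Let $\psi_i=\|x_i\|^2-1$ and $e=\mathbf 1_p/\sqrt p$. Let $e'\perp e$ be the unit vector along the diagonal of $\Delta$, chosen arbitrarily if $\Delta_d=0$. Define $U\in\mathbb R^{p\times n}$ and $H\in\mathbb R^{n\times n}$ by
$$U_{ki}=\frac{z_{ik}^2-1}{\sqrt{2p}},\qquad H_{ij}=\frac{1_{i\ne j}}{p\sqrt{2n}}\sum_{k\ne l}z_{ik}z_{il}z_{jk}z_{jl},$$
and set
$$V=\sqrt{\alpha_n}(I-ee^\top)U+\sqrt{\zeta_{d,n}}\,e'\hat y^\top,\qquad M=V^\top V+\sqrt{v_n}H+\zeta_{o,n}\hat y\hat y^\top.$$

**Lemma 2.5.** *(Spectral equivalent at the scale of the bulk.) Under Assumptions 2.1–2.4, there is a deterministic $\beta$ with $1\le\beta\lesssim1$ such that*
$$M+\tfrac12\Gamma-o_P(1)I\preceq A\preceq M+2\Gamma+o_P(1)I,\qquad\Gamma=\frac1\eta\Big(\frac{q_d}p\mathbf 1\mathbf 1^\top+\beta\psi\psi^\top\Big).\tag{2}$$

A similar splitting of the quadratic inner-product kernel appears in Fan & Montanari (2019), where the term corresponding to $V^\top V$ is negligible. Here that term dominates when $q/\sqrt p\to\infty$.

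## 3. Main results: the limit of covariance separation for the CK and NTK

### 3.1. Isolated eigenvalues

For $t>c\alpha$, let
$$\Psi(t)=t+\frac{\alpha t}{t-c\alpha}+\frac vt,\qquad\Psi'(t)=1-\frac{c\alpha^2}{(t-c\alpha)^2}-\frac v{t^2}.$$
The derivative is increasing and has a unique zero $t_*>c\alpha$. Let $t_0$ be the largest eigenvalue of
$$S=\begin{bmatrix}\zeta_d+\zeta_o&\sqrt{c\alpha\zeta_d}\\ \sqrt{c\alpha\zeta_d}&c\alpha\end{bmatrix},$$
and let $\omega$ be the first coordinate of a corresponding unit eigenvector. Let $\mu$ be the law with $R$-transform $\alpha/(1-c\alpha g)+vg$. It is the free additive convolution of a Marchenko–Pastur law and a semicircle law.

**Theorem 3.1.** *(Isolated eigenvalues of the CK and NTK.) Under Assumptions 2.1–2.4, the empirical spectral distribution of $A$ converges to $\mu$, whose support has right endpoint $\Psi(t_*)$. Moreover, $\lambda_2(A)\to\infty$, and*
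$$\lambda_3(A)\to\Psi(\max\{t_0,t_*\}),\qquad\lambda_j(A)\to\Psi(t_*)\quad\text{for each fixed }j\ge4.$$

Thus the third eigenvalue undergoes a transition of the type found by Baik et al. (2005). It detaches exactly when $t_0>t_*$.

### 3.2. Behaviors of the eigenvectors

Let $\hat u_1,\hat u_2,\dots$ be orthonormal eigenvectors of $A$ for $\lambda_1(A),\lambda_2(A),\dots$. We call $\hat u_j$ *informative* if $(\hat u_j^\top\hat y)^2$ has a positive limit.

**Theorem 3.2.** *Under Assumptions 2.1–2.4, $\hat u_1^\top\hat y$ and $\hat u_2^\top\hat y$ tend to zero. If $t_0>t_*$, then*
$$(\hat u_3^\top\hat y)^2\to\omega^2\,\Psi'(t_0)>0.$$
*If $t_0\le t_*$, then $\hat u_j^\top\hat y\to0$ for every fixed $j$.*

For diagonal covariances, one formula covers all admissible weight laws.

**Corollary 3.3.** *Let Assumptions 2.1–2.3 hold with $\Delta$ diagonal, and put $\theta=\|\Delta\|_F^2/2$. Suppose that*
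$$\Lambda_n:=\frac p{n\theta^2}+\frac{p^2q_o^2}{2nq_d^2(1+\theta)^2}\to\Lambda\in(0,\infty).\tag{3}$$
*Then $\lambda_3(A)$ detaches from the bulk if and only if $\Lambda<1$, and*
$$(\hat u_3^\top\hat y)^2-(1-\Lambda)_+\frac\theta{1+\theta}\to0.$$

*Remark 3.4.* The gain comes from the diagonal of $\Delta$. If $\Delta_d=0$, then $t_0>t_*$ requires $\zeta_o>t_*\ge\sqrt v$, that is, $\|\Delta\|_F^2>p\sqrt{2/n}$ asymptotically. For such classes, no weight law in Assumption 2.2 gives a lower threshold than the Gaussian law.

### 3.3. A finite network and a matching lower bound

The improvement does not need infinite width.

**Theorem 3.5.** *Let $W_1$ have $d_1\ge p^{1+\varepsilon}/\eta^2$ rows. Then Theorems 3.1–3.2 and Corollary 3.3 remain true with $K_{\mathrm{CK},1}$ replaced by*
$$\widehat K=d_1^{-1}\sigma_1(W_1X)^\top\sigma_1(W_1X).$$
*If $q\ge p^{1/2+\varepsilon}$, the eigenvector statements for $\widehat K$ and $K_{\mathrm{CK},\ell}$ also hold without removing the diagonal.*

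**Example 3.6.** Take $\sigma_1(t)=|t|-\sqrt{2/\pi}$, $p^\varepsilon$-sparse ternary weights and $d_1=\lceil p^{1+3\varepsilon}\rceil$. Let Assumption 2.1 hold with $\Delta$ diagonal and $\|\Delta\|_F^2=2\theta$ for a fixed $\theta>0$. The second term in (3) vanishes in the limit, so the third eigenvector of $\widehat K$ satisfies
$$(\hat u_3^\top\hat y)^2\to\Big(1-\frac1{c\theta^2}\Big)_+\frac\theta{1+\theta}.$$

This eigenvector is informative whenever $c\theta^2>1$. The next theorem shows that the constant $1$ cannot be lowered by any architecture, training procedure or other estimator.

**Theorem 3.7.** *(Lower bound.) Let $n,p$ be even with $n/p\to c\in(0,\infty)$, and fix $\theta>0$ with $c\theta^2<1$. Let $y\in\{\pm1\}^n$ and $\chi\in\{\pm1\}^p$ be independent and uniform among vectors with zero sum, and let $\Delta=\sqrt{2\theta/p}\operatorname{diag}(\chi)$. Then, uniformly over estimators $\hat u(X)$ of unit norm,*
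$$\mathbb E(\hat u^\top\hat y)^2=O(n^{-1/2}).$$

## 4. Theoretical insights for sparse networks

For the CK and diagonal $\Delta$, setting $\Lambda=1$ in (3) gives the following asymptotic thresholds.

| First-layer weights | Critical value of $\lVert\Delta\rVert_F^2$ |
|---|---|
| Gaussian | $p\sqrt{2/n}$ |
| $s$-sparse, $s/\sqrt p\to\infty$, $s=o(p)$ | $s\sqrt{8/n}$ |
| $s$-sparse, $p^\varepsilon\le s=o(\sqrt p)$ | $2\sqrt{p/n}$ |

To second order, an even neuron responds to the $p$ squares $x_k^2$ and to about $p^2/2$ products $x_kx_l$. When $\Delta$ is diagonal, only the squares have class-dependent means. Sparsity raises their weight in the kernel by a factor of order $p/s$, which overcomes the noise of the products at $s\asymp\sqrt p$.

Additional layers leave the CK threshold unchanged. The NTK at layer $\ell$ behaves like a CK whose value of $q$ is $2(\ell q+4)/(2\ell+4)$. It therefore gains less from a given sparsity, but reaches the same final threshold.

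## 5. Conclusion

For two balanced classes with diagonal covariances near the identity, the separation of order $p$ in Li et al. (2025) can be reduced to a constant. Sparse random networks attain the best possible constant, and (3) describes the passage from the dense threshold to the sparse one. We have not treated eigenvalues in interior gaps of the bulk, the lower bound at $c\theta^2=1$, or finite width beyond the first-layer CK.

## A. Appendix

The proofs use Lemma 2.5 and the lemma below, which are proved in Sections A.4 and A.5. For $h\in\mathbb R$, let $t_0(h)$ be the largest eigenvalue of $S+\operatorname{diag}(h,0)$. Put $f(h)=\Psi(\max\{t_0(h),t_*\})$ and $u=U^\top e$.

**Lemma A.1.** *We have $\|M\|=O_P(1)$. The spectral distribution of $M$ converges to $\mu$, and $\max\operatorname{supp}\mu=\Psi(t_*)$. For fixed $h\in\mathbb R$ and $0\le h'<t_*/(1+c)$,*
$$\lambda_1\big(M+h\hat y\hat y^\top+h'(\mathbf 1\mathbf 1^\top/n+uu^\top)\big)\to f(h).\tag{4}$$

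### A.1. Proof of Theorem 3.1, Theorem 3.2 and Corollary 3.3

The $\psi_i$ are independent and centered, with variance $(2+o(1))/p$ and fourth moment $O(p^{-2})$. Hence $\|\psi\|^2\to2c$, and $\psi$ is asymptotically orthogonal to $\mathbf 1/\sqrt n$ and $\hat y$. So $\Gamma$ has rank two, $\lambda_2(\Gamma)\to\infty$, and $\hat y$ is asymptotically orthogonal to the range of $\Gamma$. Also $\mathbb E\|\psi-\sqrt2u\|^2=2n\|\Delta\|_F^2/p^2\to0$.

Let $x$ be a unit top eigenvector of $M+h\hat y\hat y^\top$. Comparing (4) at $h'>0$ and at $h'=0$ gives $(\mathbf 1^\top x)^2/n+(u^\top x)^2\to0$. Thus $x$ is at distance $o_P(1)$ from $\ker\Gamma$. Lemma A.2, applied to both sides of (2), yields
$$\lambda_3(A+h\hat y\hat y^\top)\to f(h).\tag{5}$$
By (2), $\lambda_2(A)\to\infty$ and $A$ has limiting spectral distribution $\mu$. In particular, $\lambda_j(A)\ge\Psi(t_*)-o_P(1)$ for fixed $j$. As $h\to-\infty$ we have $t_0(h)\to c\alpha<t_*$. For sufficiently negative $h$, interlacing therefore gives $\lambda_4(A)\le\lambda_3(A+h\hat y\hat y^\top)\to\Psi(t_*)$. This proves Theorem 3.1.

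Let $\mathcal V=\operatorname{Span}(\hat u_1,\hat u_2)$. The restriction of $A$ to $\mathcal V^\perp$ has norm $O_P(1)$. By (2), $x^\top\Gamma x=O_P(1)$ uniformly over unit $x\in\mathcal V^\perp$. The projections onto $\mathcal V$ and onto the range of $\Gamma$ therefore differ by $o_P(1)$, which settles $\hat u_1$ and $\hat u_2$.

Apply Lemma A.2 with the restriction of $A$ to $\mathcal V$ as the large rank-two matrix. With (5), this gives
$$\max_{x\in\mathcal V^\perp,\ \|x\|=1}x^\top(A+h\hat y\hat y^\top)x\to f(h).$$
Hence, for $j\ge3$,
$$\lambda_j(A)+h(\hat u_j^\top\hat y)^2\le f(h)+o_P(1).\tag{6}$$
The smaller eigenvalue of $S$ is at most $c\alpha$. So if $t_0\ge t_*$, then $t_0$ is simple, $\omega\ne0$ and $t_0'(0)=\omega^2$. Since $\Psi'(t_*)=0$, the function $f$ is differentiable at zero in all cases. Its derivative is $\omega^2\Psi'(t_0)$ if $t_0>t_*$, and zero otherwise. Whenever $\lambda_j(A)\to f(0)$, letting $h\to0$ from both sides in (6) gives $(\hat u_j^\top\hat y)^2\to f'(0)$. This proves Theorem 3.2.

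For the corollary, put $c_n=n/p$. Then $\zeta_{d,n}=c_n\alpha_n\theta$ and
$$\Lambda_n=\frac{c_n\alpha_n^2}{\zeta_{d,n}^2}+\frac{v_n}{(\zeta_{d,n}+c_n\alpha_n)^2}.$$
Since $\Lambda\in(0,\infty)$, the sequence $\zeta_{d,n}$ stays away from $0$ and $\infty$. Every subsequence thus has a further subsequence satisfying Assumption 2.4. Along it, $t_0=\zeta_d+c\alpha$, $\Psi'(t_0)=1-\Lambda$ and $\omega^2=\zeta_d/t_0=\lim\theta/(1+\theta)$. ∎

### A.2. Proof of Theorem 3.5

We use the matrix $D$ and the norm $\|\cdot\|_D$ from Step 2 of Section A.4. That section shows that an error of $D$-norm $o_P(1)$ in $K^\circ$ does not affect (2).

Let $K=K_{\mathrm{CK},1}$ and $\phi=(K+I)^{-1/2}\sigma_1(X^\top w)$, so that $\mathbb E_w\phi\phi^\top\preceq I$. All moments of $\|w\|^2/p$ are bounded by Rosenthal's inequality. The same then holds for $w^\top x_i$ and for $\|\phi\|^2/n$. Truncating $\|\phi\|^2$ at $p^\delta n$ gives $\big\|\mathbb E_w\|\phi\|^2\phi\phi^\top\big\|\prec n$. The maximum of $\|\phi\|^2$ over the $d_1$ rows has $L^2$ norm $O(nd_1^\delta)$ for every $\delta>0$.

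Lemma A.3, applied conditionally on $X$ with $\delta$ small, gives
$$\|(K+I)^{-1/2}(\widehat K-K)(K+I)^{-1/2}\|\prec\sqrt{n/d_1}+nd_1^{\delta-1}\ll\eta.$$
By (12) and (13), $\|\eta(K+I)\|_D\prec1$ and $\max_iK_{ii}\prec1$. Hence $\|\widehat K-K\|_D\ll1$ and $\max_i|\widehat K_{ii}-K_{ii}|\ll\eta$. It follows that $\|\widehat K^\circ-K^\circ\|_D\ll1$, which proves the first claim.

If $q\ge p^{1/2+\varepsilon}$, then $p^{-1/2}\ll\eta$. By (13), the diagonals of $K_{\mathrm{CK},\ell}$ and $\widehat K$ are then constant up to $o_P(\eta)$. This proves the second claim. ∎

### A.3. Proof of Theorem 3.7

Let $\chi,\chi'$ be independent uniform zero-sum sign vectors of length $2m$. For $\lambda$ in a bounded set,
$$\mathbb Ee^{\lambda\chi^\top\chi'}=\binom{2m}m^{-1}\sum_j\Big[\binom mje^{\lambda(2j-m)}\Big]^2\lesssim(\cosh\lambda)^{2m}\le e^{m\lambda^2}.\tag{7}$$
Indeed, the bracket is $(2\cosh\lambda)^m$ times a binomial probability. These probabilities sum to one and are $O(m^{-1/2})$, while $\binom{2m}m\gtrsim4^m/\sqrt m$.

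Let $L_{y,\chi}$ be the likelihood ratio of $X$ with respect to the model $\Delta=0$, and let $\mathbb E_0$ be expectation in that model. Put $a=2\theta/p$. Gaussian integration in each coordinate gives
$$\mathbb E_0L_{y,\chi}L_{y',\chi'}=\prod_{i,k}(1-ay_iy_i'\chi_k\chi_k')^{-1/2}=(1-a^2)^{-np/4}\exp\big(\tfrac12\operatorname{artanh}(a)\,(y^\top y')(\chi^\top\chi')\big).$$
The prefactor is bounded, and so is $\operatorname{artanh}(a)\,y^\top y'$. Write $J=y^\top y'$. By (7), the average over $\chi,\chi'$ is $O(e^{\varrho_nJ^2/(2n)})$, where
$$\varrho_n=\tfrac14np\operatorname{artanh}^2(a)\to c\theta^2<1.$$
For any unit estimator, the Cauchy–Schwarz inequality gives
$$\mathbb E(\hat u^\top\hat y)^2\le\mathbb E_0\big\|\mathbb E_{y,\chi}L_{y,\chi}\hat y\hat y^\top\big\|_F\lesssim\Big(\mathbb E\frac{J^2}{n^2}e^{\varrho_nJ^2/(2n)}\Big)^{1/2}.$$
Applying (7) to $y,y'$ with $\lambda=\pm t/n$ gives $\mathbb P(|J|>t)\lesssim e^{-t^2/(2n)}$ for $0\le t\le n$. The last expectation is therefore $O(1/n)$. Randomized estimators are covered by conditioning on their randomness. ∎

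### A.4. Proof of Lemma 2.5

We expand the features, then the first-layer kernel, then the deeper layers. The Hermite expansion is taken in the Gaussian data, so no central limit theorem for the weights is needed.

**Step 1: the features.** In this step $\iota\in[0,1]$ is arbitrary, $\sigma=\sigma_1$, and the condition $b\ne0$ is not used. Let $\mathcal H=L^2(w)\oplus L^2(w;\mathbb R^p)$, and put $[\varphi]=(\varphi,\sqrt\iota\,\nabla_w\varphi)$ for a function $\varphi$ of $w$. The vectors $\Phi_i=[\sigma(w^\top x_i)]$ have Gram matrix
$$K^{(\iota)}=(1-\iota)K_{\mathrm{CK},1}+\iota K_{\mathrm{NTK},1}.$$

Let $R$ be an $\mathcal H$-valued function of a data point and its label. Let $\Sigma_\pm=\mathbb E\,R\otimes R$ in the two classes, and define its *size* by
$$|||R|||^2=\max_\pm\big(n\|\Sigma_\pm\|+\sqrt n\|\Sigma_\pm\|_F\big).$$
Then $|||R+R'|||^2\le2|||R|||^2+2|||R'|||^2$ and $|||R|||^2\le2n\max_\pm\mathbb E\|R\|^2$. Applying an operator of norm $a$ multiplies the size by at most $a$.

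For symmetric $Y$, put $TY=[w^\top Yw-\operatorname{tr}Y]$. Direct calculation gives
$$\langle TY,TY'\rangle=q_d\operatorname{tr}Y_dY_d'+q_o\operatorname{tr}Y_oY_o',\qquad\langle TY,[1]\rangle=0.\tag{8}$$
If $Y$ is random and centered, with covariance operator of norm $O(a^2/p^2)$, it follows that
$$|||TY|||^2\lesssim a^2p^{-2}\big(nq+\sqrt n\,(pq^2+p^2)^{1/2}\big)\lesssim a^2\eta.\tag{9}$$
Assumption 2.4 gives $\|T(\Delta/p)\|^2\lesssim\eta/p$. Define
$$Z_i=p^{-1}T\big(z_iz_i^\top-p^{-1}\|z_i\|^2I+y_i\Delta\big).$$
Then $|||Z|||^2\lesssim\eta$. The argument of $T$ is traceless, so $Z_i$ is orthogonal to $TI$ and to $[1]$.

We claim that, up to a term of size at most $p^{-3}$,
$$\Phi_i=m+\psi_iB+\tfrac b2Z_i+R_i.\tag{10}$$
Here $R_i$ is a polynomial of bounded degree in $x_i$ with $|||R|||\ll\sqrt\eta$. The vectors $m,B$ are deterministic and satisfy
$$\|m-\tfrac b2T(I/p)\|\ll\sqrt\kappa,\qquad\|B-\tfrac b2[1]\|\ll1,\qquad|\langle m,[1]\rangle|+|\langle m,B\rangle|\lesssim\kappa.$$

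*Moment bounds.* Put $r=\|w\|^2/p$, $r_\Delta=w^\top\Delta w/p$ and $r_\pm=r\pm r_\Delta$. Let $C$ be either class covariance. Rosenthal's inequality gives $\mathbb E|r-1|^{2k}\lesssim p^{-\varepsilon k}$ and $\mathbb E(Cw)_j^{2k}\lesssim\mathbb Ew_1^{2k}$. Hence the complement of
$$\mathcal G=\{|r-1|\le p^{-\varepsilon/4},\ \|C_\pm w\|_\infty^2\le p^{1-\varepsilon/2}\}$$
has probability smaller than every power of $p$. By Cauchy–Schwarz, inserting or removing $1_{\mathcal G}$ on $\Phi_i$, or on any polynomial below, changes norms and sizes by less than every power of $p$. On $\mathcal G$ we have $|r_\pm-1|\lesssim p^{-\varepsilon/4}$.

Truncating $w_1^2$ at $p^{1-\varepsilon/2}$ gives $\mathbb Ew_1^{2k}\lesssim qp^{(1-\varepsilon/2)(k-2)}$ for $k\ge2$. Let $w'$ be an independent copy of $w$, and let $\rho=w^\top Cw'/p$. Rosenthal's inequality gives
$$\mathbb E_{w'}\rho^{2k}\lesssim p^{-2k}\Big(\|Cw\|^{2k}+\mathbb Ew_1^{2k}\sum_j(Cw)_j^{2k}\Big).$$
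Consequently,
$$\sup_{w\in\mathcal G}\mathbb E_{w'}\rho^2\lesssim\frac1p,\qquad\sup_{w\in\mathcal G}\mathbb E_{w'}\rho^4\ll\frac\eta p,\qquad\mathbb E\rho^{2k}\lesssim p^{-k}+\kappa^2p^{-1-\varepsilon(k-2)}\quad(k\ge2).\tag{11}$$
In particular $\mathbb E\rho^6\ll\eta^2/p$. Also $|\rho|\le2$ on $\mathcal G\times\mathcal G$.

For $w\in\mathcal G$ and $x$ in class $\pm$, let $P_k=r_\pm^{k/2}\mathrm{He}_k(w^\top x/\sqrt{r_\pm})$. Then $\mathbb E_xP_k(w)P_l(w')=1_{k=l}\,k!\rho^k$, and
$$\sigma(w^\top x)=\sum_{k\text{ even}}F_k(r_\pm)P_k,\qquad\sigma'(w^\top x)=\sum_{k\ge2\text{ even}}kF_k(r_\pm)P_{k-1}.$$
The coefficients $F_k$ are smooth on $(0,\infty)$, with $F_0(1)=0$, $F_0'=F_2$ and $F_2(1)=b/2$.

*Terms with $k>k_0$.* The tails of both series have covariance kernels $O(|\rho|^{k_0})$. By (11), their Hilbert–Schmidt norms fall below any prescribed power of $p$ when the constant $k_0$ is large.

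The gradient component carries an extra factor $x$. For independent copies we have $\|\Sigma\|_F^2=\mathbb E\langle R,\tilde R\rangle^2$, so this factor inserts $(x^\top\tilde x)^2$ in the expectation. It is at most one outside an event of exponentially small probability, and Hölder's inequality controls that event. Thus the tail has size at most $p^{-3}$ for large $k_0$.

*Terms with $4\le k\le k_0$.* The first component has covariance kernel $O(\rho^4)$. By the Schur test and (11), $\|\Sigma\|\ll\eta/p$ and $\|\Sigma\|_F^2\ll\eta^2/p$.

For the gradient component, put $j=k-1\ge3$. Gaussian integration by parts gives
$$\mathbb E_x\,xx^\top P_j(w)P_j(w')=j!\,\rho^j\,\frac Cp+j\,j!\,\rho^{j-1}\,\frac{C(ww'^\top+w'w^\top)C}{p^2}.$$
This matrix has operator norm $O(\rho^2/p)$ and Frobenius norm $O(|\rho|^3/\sqrt p+\rho^2/p)$. The same two bounds on $\Sigma$ follow. All these terms belong to $R$.

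*Terms with $k\le2$.* Let $Q=xx^\top-C/p$, whose trace is $\psi$. These terms sum to
$$1_{\mathcal G}[F_0(r_\pm)]+1_{\mathcal G}F_2(r_\pm)\,(TQ+\psi[1]).$$
Put $m=1_{\mathcal G}[F_0(r)]$. We make three replacements.

- The vector $1_{\mathcal G}[F_0(r_\pm)]$ equals $m\pm\frac b2T(\Delta/p)$, up to an error of norm $\ll\sqrt{\eta/p}$. This follows from the mean value theorem, since $[r_\Delta]=T(\Delta/p)$ and $\|\nabla r\|\lesssim p^{-1/2}$ on $\mathcal G$.
- Replacing $F_2(r_\pm)$ by $F_2(r)$ in front of $\psi[1]$ costs squared size $O(\mathbb Er_\Delta^2)=O(\eta/p)$. Replacing it by $b/2$ in front of $TQ$ costs squared size $\ll\eta$, by (9).
- The matrix $Q-p^{-1}(zz^\top-p^{-1}\|z\|^2I)-\psi I/p$ is the traceless part of $Q-(zz^\top-I)/p$. Its covariance has norm $O(\|\Delta\|^2/p^2)$. By (9), its image under $T$ has squared size $\ll\eta$.

This gives (10) with $B=1_{\mathcal G}F_2(r)[1]+\frac b2T(I/p)$. The bounds on $m$ and $B$ follow by Taylor expansion at $r=1$. They use $T(I/p)=[r-1]$, $\|T(I/p)\|^2=q_d/p$, $\mathbb E(r-1)=0$ and $\mathbb E(r-1)^2=\kappa$.

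**Step 2: the first-layer kernel.** Define
$$D=\kappa\mathbf 1\mathbf 1^\top+\psi\psi^\top+\eta I,\qquad\|a\|_D=\|D^{-1/2}a\|,\qquad\|E\|_D=\|D^{-1/2}ED^{-1/2}\|.$$
Then $\|\mathbf 1\|_D\le\kappa^{-1/2}$, $\|\psi\|_D\le1$, $\|a\|_D\le\|a\|/\sqrt\eta$ and $\|E\|_D\le\|E\|/\eta$. Also $\|\psi\|_\infty\prec p^{-1/2}$. Write $E\approx E'$ if $\|E-E'\|_D\ll1$.

For any $R,R'$ and $i\ne j$, we have $\mathbb E\langle R_i,R'_j\rangle^2\le|||R|||^2|||R'|||^2/n$. Since $|||\Phi|||\lesssim\sqrt p$, the term omitted from (10) changes $(K^{(\iota)})^\circ$ by $\prec p^{-2}$ in Frobenius norm. Its inner products with $[1]$ are $\prec p^{-3}$. We discard it.

Put $\tilde Z_i=\frac b2Z_i+R_i$, $h_i=\langle\tilde Z_i,m\rangle$ and $h_i'=\langle\tilde Z_i,B\rangle$. For $i\ne j$,
$$K^{(\iota)}_{ij}=\|m\|^2+\|B\|^2\psi_i\psi_j+\langle\tilde Z_i,\tilde Z_j\rangle+\langle m,B\rangle(\psi_i+\psi_j)+h_i+h_j+\psi_ih_j'+\psi_jh_i'.$$
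Since $Z_i\perp TI,[1]$, Lemma A.4 gives $\|h\|_\infty\ll\sqrt{\kappa\eta/p}$ and $\|h'\|_\infty\ll\sqrt{\eta/p}$. Each term after the third therefore forms a matrix of $D$-norm $\ll1$, with diagonal entries $\ll\eta$. Lemma A.4 also removes $R$ from the third term. With $G_Z=(\langle Z_i,Z_j\rangle)_{ij}$, we obtain
$$(K^{(\iota)})^\circ\approx\frac{b^2}4\Big(\frac{q_d}p(\mathbf 1\mathbf 1^\top-I)+\psi\psi^\top+G_Z^\circ\Big),\qquad\|G_Z^\circ\|\prec\eta.\tag{12}$$
The same estimates give $\max_{i\ne j}\big|K^{(\iota)}_{ij}-\|m\|^2\big|\prec\eta/\sqrt p$.

For the diagonal, apply (10) to $\sigma_1^2-\tau_1^2$ with $\iota=0$, and take inner products with $[1]$. For $\ell=1$ this gives
$$[K_{\mathrm{CK},\ell}]_{ii}=\tau_\ell^2+k_\ell+\nu_i,\qquad\|\nu-c_\ell\psi\|_\infty\ll\sqrt{\eta/p},\tag{13}$$
with deterministic $k_\ell=O(\kappa)$ and $c_\ell=O(1)$. By (1), each later diagonal is a smooth function of the preceding one. Since $\|\nu\|_\infty^2\prec1/p\ll\sqrt{\eta/p}$, Taylor expansion proves (13) for every $\ell$.

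**Step 3: deeper layers.** Suppose that the CK and NTK of layer $\ell-1$ have off-diagonal entries $k+E_{ij}$ and $k'+E'_{ij}$, with the following properties:

- $k$ and $k'$ are deterministic and $O(\kappa)$;
- $E$ and $E'$ have zero diagonal, largest entry $\prec\eta/\sqrt p$ in absolute value, and $D$-norm $\prec1$.

Step 2 verifies this for the first layer. Take $\nu$ from (13) at layer $\ell-1$.

By (1), the off-diagonal entries at layer $\ell$ are $F(\nu_i,\nu_j,k+E_{ij},k'+E_{ij}')$. The function $F$ has bounded derivatives of every order near zero, as one sees by differentiating the nondegenerate Gaussian density. Centering gives $F(a,a',0,0)=\varphi(a)\varphi(a')$ with $\varphi(0)=O(\kappa)$. By Gaussian integration by parts, $\partial_3F(0)=a_\ell^2+O(\kappa)$. The derivative $\partial_4F(0)$ is zero for the CK and $a_\ell^2+O(\kappa)$ for the NTK.

Expand $F$ at $(0,0,k,k')$. Terms of degree four in $\nu$, of degree two in $(E,E')$, or of the form $\nu^2E$ or $\nu^2E'$ are entrywise $\ll\eta/p$. Their Frobenius norm is $\ll\eta$. The remaining terms are as follows, with powers of $\nu$ taken entrywise.

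- The constant and the terms linear in $(E,E')$ are $\approx a_\ell^2K^\circ_{\mathrm{CK},\ell-1}$ for the CK. For the NTK they are $\approx a_\ell^2(K^\circ_{\mathrm{CK},\ell-1}+K^\circ_{\mathrm{NTK},\ell-1})$.
- The terms $\nu^j\mathbf 1^\top$ with $1\le j\le3$, and their transposes, have coefficients $O(\kappa)$. Their $D$-norm is $\prec\sqrt\kappa$.
- The term $\nu\nu^\top$ has coefficient $\varphi'(0)^2+O(\kappa)$. By (13), it is $\approx$ a bounded nonnegative multiple of $\psi\psi^\top$.
- The term $\nu^2\nu^\top$ and its transpose are negligible, because $\|\nu^2\|_D\prec(p\eta)^{-1/2}\le p^{-1/4}$.
- With $N=\operatorname{diag}(\nu)$, the terms $NE$, $NE'$ and their transposes are negligible, because
$$\|D^{-1/2}ND^{1/2}\|^2=\|NDN\|_D\le\kappa\|\nu\|_D^2+\|N\psi\|_D^2+\|\nu\|_\infty^2\ll1.$$

The rank-one terms involving $\nu$ have diagonal entries $\ll\eta$, so removing their diagonals has no effect. Every nonconstant term has entries $\prec\eta/\sqrt p$, so the induction hypothesis is preserved.

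Solving the recursion uses $(\ell-1)K_{\mathrm{CK},1}+K_{\mathrm{NTK},1}=\ell K^{(1/\ell)}$. Together with (12), it gives, for both kernels,
$$K^\circ/\gamma\approx\frac{q_d}p(\mathbf 1\mathbf 1^\top-I)+\beta\psi\psi^\top+G_Z^\circ,\qquad1\le\beta\lesssim1.\tag{14}$$

It remains to evaluate $G_Z^\circ/\eta$ by (8). The diagonal parts contribute $(V^\top V)^\circ$, which is $V^\top V-\alpha I+o_P(1)$ in norm. The off-diagonal parts contribute $\sqrt{v_n}H+\zeta_{o,n}(\hat y\hat y^\top)^\circ$ and two cross terms. A cross term has entries $q_oy_iz_j^\top\Delta_oz_j/(p^2\eta)$, so its Frobenius norm is
$$\prec\|\Delta_o\|_F/(p\eta)\lesssim(p\eta)^{-1/2}.$$
Hence $G_Z^\circ/\eta=M-\alpha I+o_P(1)$. Since $q_d/(p\eta)\to\alpha/2$ and $D/\eta\preceq\Gamma+I$, (14) implies (2). ∎

### A.5. Proof of Lemma A.1

We first replace $H$ and $U$ by independent Gaussian matrices. We use Lindeberg's method (Chatterjee, 2006) on matrix summands of small norm, the setting in which Brailovskaya & van Handel (2024) prove general universality results.

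Call a function of a symmetric matrix *admissible* if its first three derivatives, as multilinear forms for the operator norm, are bounded by a power of $\log p$. The normalized trace of the resolvent at a fixed nonreal point is admissible. So is
$$N\mapsto\varphi\big(L^{-1}\log\operatorname{tr}e^{\pm LN}\big),\qquad L=\log^2p,\quad\varphi\in C_b^3.$$
Indeed, Duhamel's formula and Hölder's inequality bound the $j$th derivative of $\operatorname{tr}e^{LN}$ by $L^j\operatorname{tr}e^{LN}$. The argument of $\varphi$ is within $o(1)$ of $\lambda_1(\pm N)$. It therefore suffices to compare expectations of admissible functions of the matrix in (4).

Write $\tilde O(a)$ for a variable whose $L^j$ norm is $O(p^\delta a)$ for all $j$ and $\delta>0$. Suppose we exchange an independent block of variables for one with the same first two moments, and each block moves the matrix by $\tilde O(p^{-1/2})$. By Taylor's formula, the expectation changes by $O(p^{-3/2+\delta})$. We may thus make $O(p)$ such exchanges.

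We also use a standard consequence of the noncommutative Khintchine inequality. A matrix of dimensions $O(p)$ with centered $\tilde O(a)$ entries, independent up to symmetry, has norm $\tilde O(a\sqrt p)$.

**Step 1: making the entries of $H$ independent.** Condition on all the $|z_{ik}|$, which determine $U$. With probability tending to one,
$$\max_{i,k}|z_{ik}|\le\log p,\qquad\max_{i\ne j}\Big|p^{-1}\sum_kz_{ik}^2z_{jk}^2-1\Big|\le p^{-1/4},$$
and we work on this event. Let $Y_k=\big((z_{ik}z_{jk})_{ij}\big)^\circ$, so that
$$H=(p\sqrt{2n})^{-1}\sum_{k\ne l}Y_k\circ Y_l.$$
Let $Y_k'$ be symmetric, with the same absolute values as $Y_k$ and an independent uniform sign for each pair $i<j$. Then $Y_k$ and $Y_k'$ have the same conditional mean and covariance. Exchange them for $k=1,\dots,p$.

At stage $k$, the matrix $H$ is affine in $Y_k$. Its linear part is $2(p\sqrt{2n})^{-1}Y_k\circ N$, where $N=\sum_{l<k}Y_l'+\sum_{l>k}Y_l$. The entries of $N$ are $\tilde O(\sqrt p)$. The first sum has independent entries. The second is the Gram matrix of a matrix with independent centered entries, with its diagonal removed. Hence $\|N\|=\tilde O(p)$.

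Now $Y_k\circ N=\operatorname{diag}(z_{\cdot k})\,N\operatorname{diag}(z_{\cdot k})$ has norm $\tilde O(p)$. So does $Y_k'\circ N$, whose entries are independent given $N$. Both increments of $H$ are therefore $\tilde O(p^{-1/2})$, as required.

**Step 2: making the entries Gaussian.** The new $H$ has conditionally independent centered entries of variance $(1+O(p^{-1/4}))/n$. They are $\tilde O(n^{-1/2})$ by hypercontractivity.

Group the pairs $\{i,j\}$ by $i+j\bmod n$. Each group is a matching, so the norm of its matrix is its largest absolute entry, which is $\tilde O(n^{-1/2})$. Exchange the $n$ groups for Gaussian entries of the same variances. Rescaling these variances to $1/n$ and adding a Gaussian diagonal costs $o_P(1)$ in norm. We may thus take $H$ to be a GOE matrix independent of $U$.

Next, group the entries $U_{ki}$ by $k-i\bmod\max(n,p)$, and exchange the groups for $\mathcal N(0,1/p)$ entries. Each group has norm $\tilde O(p^{-1/2})$, and each intermediate $U$ has norm $\tilde O(1)$. The matrix in (4) is quadratic in $U$, so the Taylor remainder is again $O(p^{-3/2+\delta})$.

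**Step 3: the Gaussian model.** All matrices now have norm $O_P(1)$, so we may replace the parameters by their limits. Let $u'=U^\top e'$, and let $U_0$ be the part of $U$ in the $p-2$ directions orthogonal to $e$ and $e'$. The matrix in (4) is $M_0+P$, where $M_0=\alpha U_0^\top U_0+\sqrt vH$ and
$$P=(\sqrt\alpha\,u'+\sqrt{\zeta_d}\,\hat y)(\sqrt\alpha\,u'+\sqrt{\zeta_d}\,\hat y)^\top+(\zeta_o+h)\hat y\hat y^\top+h'(\mathbf 1\mathbf 1^\top/n+uu^\top).$$
The matrix $M_0$ is orthogonally invariant and independent of $P$. By asymptotic freeness (Anderson et al., 2010, Chapter 5), its spectral distribution tends to $\mu$. The vectors $\hat y$, $\mathbf 1/\sqrt n$, $u/\sqrt c$ and $u'/\sqrt c$ are asymptotically orthonormal, so
$$\lambda_1(P)\to t_P:=\max\{t_0(h),h',ch'\}.$$

To locate the edge of $M_0$, write
$$\lambda_1(M_0)=\max_{a\ge0}\Big(\max_{\|x\|=\|x'\|=1}\big(2a\sqrt\alpha\,x'^\top U_0x+\sqrt v\,x^\top Hx\big)-a^2\Big).$$
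For fixed $a$, the increments of the inner process are dominated by those of
$$2a\sqrt{\alpha/p}\;g'^\top x'+2\sqrt{a^2\alpha/p+v/n}\;g^\top x,$$
where $g,g'$ are independent standard Gaussian vectors. Apply the Sudakov–Fernique inequality and Gaussian concentration on a finite net of values of $a$. This suffices because the optimal $a$ is at most $\sqrt\alpha\|U_0\|$. We obtain
$$\lambda_1(M_0)\le\max_{a\ge0}\big(2a\sqrt\alpha+2\sqrt{c\alpha a^2+v}-a^2\big)+o_P(1)\le\Psi(t_*)+o_P(1).$$
The last inequality uses $2\sqrt{c\alpha a^2+v}\le t_*+(c\alpha a^2+v)/t_*$.

For $\lambda$ to the right of $\operatorname{supp}\mu$, define $t(\lambda)$ by $1/t(\lambda)=\int(\lambda-x)^{-1}d\mu(x)$. The $R$-transform gives $\Psi(t(\lambda))=\lambda$ for large $\lambda$, and analytic continuation extends this up to the edge. Differentiating shows that $t(\lambda)$ never equals $t_*$. Hence $t(\lambda)>t_*$ and $\lambda>\Psi(t_*)$. With the upper bound above, this shows that both the edge and the limit of $\lambda_1(M_0)$ equal $\Psi(t_*)$.

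We finish as in Benaych-Georges & Nadakuditi (2011). Fix $\lambda>\Psi(t_*)$. By orthogonal invariance, the compression of $(\lambda-M_0)^{-1}$ to the range of $P$ is $t(\lambda)^{-1}I+o_P(1)$. Therefore
$$\lambda_1\big((\lambda-M_0)^{-1/2}P(\lambda-M_0)^{-1/2}\big)\to t_P/t(\lambda).$$
The left side is below one exactly when $\lambda_1(M_0+P)<\lambda$. Also $\lambda_1(M_0+P)\ge\Psi(t_*)-o_P(1)$, since $P$ has bounded rank. Thus $\lambda_1(M_0+P)\to\Psi(\max\{t_P,t_*\})=f(h)$. ∎

### A.6. Auxiliary lemmas

**Lemma A.2.** *Let $N$ be symmetric with $\|N\|=O_P(1)$. Let $\Gamma\succeq0$ have rank two, with $\lambda_2(\Gamma)\to\infty$. Then*
$$\lambda_3(N+\Gamma)=\max_{x\in\ker\Gamma,\ \|x\|=1}x^\top Nx+o_P(1).$$

*Proof.* Call the maximum $\lambda$. The Courant–Fischer formula gives $\lambda_3\le\lambda$. For the converse, use the span of a maximizer and the range of $\Gamma$. If a unit vector in this span has a component of length $a$ in that range, its quadratic form is at least $\lambda-4\|N\|a+\lambda_2(\Gamma)a^2$. This is at least $\lambda-4\|N\|^2/\lambda_2(\Gamma)$. ∎

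**Lemma A.3.** *(Tropp, 2016.) Let $Y_j$ be independent symmetric $d\times d$ random matrices, $d\ge2$. If they are positive semidefinite, then*
$$\mathbb E\Big\|\sum Y_j\Big\|\lesssim\Big\|\sum\mathbb EY_j\Big\|+\log d\;\mathbb E\max_j\|Y_j\|.$$
*If they are centered, then*
$$\mathbb E\Big\|\sum Y_j\Big\|\lesssim\sqrt{\log d}\,\Big\|\sum\mathbb EY_j^2\Big\|^{1/2}+\log d\;\big(\mathbb E\max_j\|Y_j\|^2\big)^{1/2}.$$

The last lemma follows the decoupling and hypercontractivity approach of Mei et al. (2022).

**Lemma A.4.** *Let $R_i,R_i'$ be $\mathcal H$-valued polynomials of bounded degree in $x_i$, with coefficients depending only on $y_i$. Let $m\in\mathcal H$ be deterministic, and let $G=\big((\langle R_i,R_j'\rangle)_{ij}\big)^\circ$. Then*
$$\|G\|+\sqrt n\max_{i,j}|G_{ij}|\prec|||R|||\;|||R'|||,\qquad\sqrt n\max_i|\langle R_i,m\rangle|\prec|||R|||\;\|m\|.$$

*Proof.* Let $\Sigma=\Sigma_++\Sigma_-$ for $R$, and define $\Sigma'$ likewise. Then $\mathbb EG_{ij}^2\le\operatorname{tr}\Sigma\Sigma'\le\|\Sigma\|_F\|\Sigma'\|_F$ and $\mathbb E\langle R_i,m\rangle^2\le\|\Sigma\|\|m\|^2$. Gaussian hypercontractivity and a union bound give both maxima.

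For the norm, $G$ is four times the average of its blocks $G_{\mathcal I,\mathcal I^c}$, padded with zeros, over all $\mathcal I\subset\{1,\dots,n\}$. Given the data in $\mathcal I^c$, the rows of such a block are independent. Lemma A.3 and hypercontractivity give, for every $\delta>0$,
$$\mathbb E\|G_{\mathcal I,\mathcal I^c}\|^2\lesssim n\,\mathbb E\Big\|\sum_{j\notin\mathcal I}(\Sigma^{1/2}R_j')^{\otimes2}\Big\|+p^\delta n\operatorname{tr}\Sigma\Sigma'.$$
The vectors $\Sigma^{1/2}R_j'$ lie in a space of dimension polynomial in $p$. A second application of Lemma A.3 bounds the right side by a constant times
$$n^2\|\Sigma\|\|\Sigma'\|+p^\delta n\operatorname{tr}\Sigma\Sigma'\lesssim p^\delta\,|||R|||^2\,|||R'|||^2.$$
Markov's inequality completes the proof. ∎
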